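# The computational price of monotone partial frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a monotone order-m or order-α frontier of fixed order, with p inputs and n observations. Under standard regularity conditions it can be estimated uniformly at the rate $\sqrt{p/n}$, and isotonization makes the estimator monotone at no statistical cost. We show that there is a cost when the estimator must be computable in polynomial time. Assume NP ⊄ P/poly and let p ≤ n grow as a power of n. Every polynomial-time estimator that is monotone with probability at least $1-e^{-L}$, where $L\ge\log n$, then has maximal risk at least $\min\{1,\sqrt{p(p+L)/n}\}$ for infinitely many n, up to an arbitrarily small power of n. An explicit estimator attains this rate when the inputs take a bounded number of values. For such inputs, monotonicity with probability 1 − 1/n raises the sample size needed from at most order p to about p². Polynomial-time estimators that are always monotone can be uniformly consistent when p = o(log n). Under the non-uniform Gap Exponential Time Hypothesis, they cannot be when p/log n → ∞.

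*AMS subject classification:* 62G05; 62G20; 68Q17

*Keywords:* Partial frontiers; Isotonization; Curse of dimensionality; Statistical–computational gap

## 1. Introduction and basic notation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R_+^p\times[0,1]$, where X is the vector of inputs of a firm and Y is its output. Vectors are ordered componentwise. Write $F_X(x)=P(X\le x)$ and $F(y|x)=P(Y\le y\mid X\le x)$. The order-m frontier of Cazals et al. [6] and the order-α frontier of Aragon et al. [1] are

$$\varphi_m(x)=\int_0^1\big(1-F(y|x)^m\big)\,dy,\qquad q_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\}.$$

The order $m\ge1$ or $\alpha\in(0,1)$ is fixed throughout. We denote either frontier by ψ, and by $\widehat\psi_n$ the estimator obtained from the empirical versions $\widehat F_X(x)$ and $\widehat F(y|x)$.

These estimators resist extreme observations and converge at the rate $n^{-1/2}$ in every dimension, whereas the free disposal hull (FDH) estimator of the full frontier converges at the rate $n^{-1/(p+1)}$ [21]. They are not monotone, however, so a firm may receive a lower benchmark for using more resources. Daouia and Simar [11], following Mukerjee and Stern [19], correct this on a domain D with the operator

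$$r^\#=\tfrac12(r^u+r^l),\qquad r^u(x)=\sup_{x'\in D,\ x'\le x}r(x'),\qquad r^l(x)=\inf_{x'\in D,\ x'\ge x}r(x').\tag{1}$$

It is a contraction for the supremum norm $\|\cdot\|$ on D [11, Lemma 3.1]. Thus $\widehat\psi_n^\#$ is monotone for every sample, and it is at least as accurate as $\widehat\psi_n$ when ψ is monotone. Related guarantees for envelopes, rearrangements and isotonic projections are given in [7,10,25].

The aim of [11] is an estimator that is monotone, as accurate as the original one, and easy to compute. But (1) involves a search over a grid whose size is exponential in p. We ask whether any estimator, of whatever form, has all three properties when p is large. Under standard complexity assumptions none does. For inputs with a bounded number of values, we determine the accuracy lost up to an arbitrarily small power of n.

The closest earlier work is of three kinds. First, there are algorithms that correct a function known only through its values [16,22], and such algorithms obey exponential lower bounds [3,14]. Those bounds do not apply to an estimator that can inspect the data. Second, Curmei and Hall [8] show that least squares over cubic polynomials with derivative constraints is NP-hard. This concerns one procedure and leaves other estimators available. Third, statistical–computational gaps are known under average-case conjectures of planted clique type, for sparse principal components [5] and for adaptation in isotonic regression with unknown permutations [20]. Zhang et al. [26] obtain a gap from the worst-case assumption NP ⊄ P/poly, for sparse regression with a badly conditioned design and a sparse output.

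We also use worst-case assumptions. In our problem the constraint is convex, the true frontier satisfies it, and a fast unconstrained estimator is already accurate on the whole domain. No restriction is placed on how the monotone estimator is represented.

Section 2 states the results. The lower bounds are proved in Section 3, and the algorithms are given in Section 4.

## 2. Monotone estimators in polynomial time

Let $p=p(n)\le n$, $D=[1,2]^p$ and $\mathbf 1=(1,\dots,1)$. Let $\mathcal P$ be the class of laws of (X,Y) such that

- **(A1)** $F_X(\mathbf 1)\ge1/2$;
- **(A2)** $F(y|x)$ is nonincreasing in $x\in D$, for every y;
- **(A3)** $F(\cdot|x)$ has a density at least 1/2 on [0,1], for every $x\in D$.

Condition (A2) makes ψ nondecreasing. Condition (A3) is needed only for quantiles. Let $\mathcal P_N\subset\mathcal P$ consist of the laws under which every input falling in (1,2] is a multiple of 1/N.

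An estimator $\widehat g:D\to[0,1]$ may depend on the sample and on auxiliary random bits, the same for all x. Its pointwise and uniform risks over a class $\mathcal Q$ are

$$R_0(\widehat g,\mathcal Q)=\sup_{P\in\mathcal Q}\sup_{x\in D}E|\widehat g(x)-\psi(x)|\ \le\ R(\widehat g,\mathcal Q)=\sup_{P\in\mathcal Q}E\|\widehat g-\psi\|.$$

Constants may depend on the order m or α. Lemma 3.1 below gives the benchmark

$$R(\widehat\psi_n^\#,\mathcal P)\le R(\widehat\psi_n,\mathcal P)\le C\sqrt{p/n}.\tag{2}$$

We call $\widehat g$ *feasible* if an algorithm returns $\widehat g(x)$ within $n^{-5}$, for any given x, in time polynomial in n. The algorithm may read binary digits of x and of the data, compare two of these numbers, and use an advice string depending only on n.

We call $\widehat g$ *L-monotone on* $\mathcal Q$, where $L=L(n)\in(0,\infty]$, if

$$P(\widehat g\text{ is nondecreasing on }D)\ge1-e^{-L}\qquad\text{for all }P\in\mathcal Q.$$

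Isotonized estimators have $L=\infty$. The choice $L=\log n$ asks only for monotonicity with probability 1 − 1/n, and only under laws whose frontier is monotone.

Our main result assumes NP ⊄ P/poly, that is, that satisfiability cannot be decided by Boolean circuits of polynomial size.

**Theorem 2.1.** *Assume NP ⊄ P/poly. Let $\eta\in(0,1)$, $n^\eta\le p\le n$ and $\log n\le L\le\infty$. There is $c>0$, depending only on η and on the order, such that every feasible estimator that is L-monotone on $\mathcal P_1$ satisfies*

$$R_0(\widehat g,\mathcal P_1)\ge c\,\min\Big\{1,\sqrt{\frac{p(p+L)}{n^{1+\eta}}}\Big\}\qquad\text{for infinitely many }n.$$

The complexity assumption cannot be removed. After ranking the inputs and rounding the outputs, the extrema in (1) can be found by binary search with NP queries. If NP ⊂ P/poly, then $\widehat\psi_n^\#$ is feasible and satisfies (2).

The next result shows that the bound is sharp for fixed N, apart from η.

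**Theorem 2.2.** *For $1\le N\le n$ and $L>0$, there is a feasible estimator, L-monotone on $\mathcal P$, such that*

$$R(\widehat g,\mathcal P_N)\le C\min\Big\{1,\sqrt{\frac{pN\,(p\log(N+1)+L)}{n}}\Big\}.$$

Since $\mathcal P_1\subset\mathcal P_N$, the two theorems with $L=\log n$ give the following.

**Corollary 2.3.** *Assume NP ⊄ P/poly. Fix N and let $p=\lceil n^\kappa\rceil$ with $0<\kappa<1$. Consider the feasible estimators that are monotone with probability at least 1 − 1/n under every law in $\mathcal P_N$.*

1. *If $\kappa\le1/2$, one of them has uniform risk $O(n^{\kappa-1/2})$ over $\mathcal P_N$, and none has uniform risk $O(n^{\kappa-1/2-\eta})$ for any $\eta>0$.*
2. *If $\kappa>1/2$, none has uniform risk tending to zero over $\mathcal P_N$.*

By (2), dropping either monotonicity or feasibility gives the risk $O(n^{(\kappa-1)/2})$, which tends to zero for all $\kappa<1$.

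For estimators that are always monotone, as in [11], the transition occurs at a much smaller dimension. To locate it we use the non-uniform Gap Exponential Time Hypothesis (Gap-ETH) [12,17], stated in Section 3.

**Theorem 2.4.**

1. *If $p=O(\log n/\log\log n)$, a feasible estimator, monotone for every sample, has $R(\widehat g,\mathcal P)\le C\sqrt{p/n}$.*
2. *If $p\le\log n$, a feasible estimator, monotone for every sample, has $R(\widehat g,\mathcal P)\le Cn^{-1/(2p)}$. This tends to zero when $p=o(\log n)$.*
3. *Assume non-uniform Gap-ETH. There is $c>0$ such that, if $p/\log n\to\infty$, every feasible estimator that is ∞-monotone on $\mathcal P_1$ has $R_0(\widehat g,\mathcal P_1)\ge c$ for infinitely many n.*

The FDH rate $n^{-1/(p+1)}$ also tends to zero exactly when $p=o(\log n)$. In this sense, guaranteeing monotonicity in polynomial time brings back the curse of dimensionality that partial frontiers avoid.

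The lower bounds do not depend on the discreteness of the inputs. They also hold for laws with a density and continuous frontiers (Remark 3.6).

## 3. Lemmas and proofs

The idea of the lower bound is as follows. A group of inputs carries two logical formulas. The frontier is slightly higher at a point encoding a solution of the first formula than at a point encoding a solution of the second. If both formulas have solutions, the first point can be placed below the second, which violates monotonicity. If only one has solutions, the frontier is monotone. A feasible estimator, shown one point at a time, cannot tell these cases apart.

This is enough when $L=\infty$. For small L, we use further inputs to make the sampling noise imitate the violation under a law that satisfies (A2). Each group then forces an error of about $n^{-1/2}$, and the errors of nearly p groups add up.

We first prove (2). For measurable $G:[0,1]\to[0,1]$, let $\Lambda(G)$ be $\int_0^1(1-G^m)$ in the order-m case and $\inf(\{y:G(y)\ge\alpha\}\cup\{1\})$ in the order-α case. Then $\psi(x)=\Lambda(F(\cdot|x))$, and Λ is nonincreasing in G.

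**Lemma 3.1.** *For $P\in\mathcal P$ and $x\in D$, we have $|\Lambda(G)-\psi(x)|\le C\sup_y|G(y)-F(y|x)|$. Moreover, (2) holds.*

**Proof.** The first claim holds with $C=m$ for $\varphi_m$, and with $C=2$ for $q_\alpha$ by (A3).

Let Δ be the supremum distance between the empirical and true joint distribution functions. Orthants in $\mathbb R^{p+1}$ have VC dimension $p+1$, so $E\Delta\le C\sqrt{p/n}$ [24, Theorems 2.6.4 and 2.14.1]. By (A1), $|\widehat F(y|x)-F(y|x)|\le2\Delta/F_X(x)\le4\Delta$ on D. This remains true, with any convention for $\widehat F(y|x)\in[0,1]$, when $\widehat F_X(x)=0$. The second inequality in (2) follows. The first holds because # is a contraction that fixes ψ. □

A *formula of length ℓ* is a list of ℓ clauses, each a disjunction of three literals, on 3ℓ Boolean variables. Repetitions are allowed. The formula is *γ-unsatisfiable* if every assignment violates at least a fraction γ of the clauses. The *γ-gap problem* is to distinguish satisfiable from γ-unsatisfiable formulas.

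The PCP theorem [2] states that this problem is NP-hard for some $\gamma>0$. *Non-uniform Gap-ETH* states that, for some $\gamma,\delta>0$, no circuits of size $2^{\delta\ell}$ solve it for all large ℓ. For a sequence $\ell=\ell(n)\le n$, consider the hypothesis

**H(γ,ℓ):** no circuits of size polynomial in n solve the γ-gap problem of length ℓ(n) for all large n.

Repeating the clauses cyclically brings a formula to any greater length, at the cost of at most halving γ. Hence NP ⊄ P/poly implies H(γ,ℓ) for $\ell=\lceil n^\eta\rceil$, for every $\eta\in(0,1)$ and an absolute constant γ.

Likewise, non-uniform Gap-ETH implies H(γ,ℓ), with a fixed γ, whenever $\ell(n)/\log n\to\infty$. Indeed, for a formula of length k, take the least n with $\ell(n)\ge k$. Then $\log n=o(k)$, so a circuit of size polynomial in n has size $2^{o(k)}$.

The next lemma is a standard minimax argument (compare [15]).

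**Lemma 3.2.** *Assume H(γ,ℓ) and fix $\kappa>0$. For infinitely many n there are distributions $\nu_1$ on satisfiable formulas and $\nu_0$ on γ-unsatisfiable formulas, of length ℓ(n), under which the acceptance probabilities of any circuit of size at most $n^\kappa$ differ by at most $n^{-5}$.*

**Proof.** Suppose not. By the minimax theorem, for every large n there is a random circuit of size at most $n^\kappa+1$ whose acceptance probability at each satisfiable formula exceeds that at each γ-unsatisfiable formula by $n^{-5}$. There are $2^{O(n\log n)}$ formulas. By Hoeffding's inequality, some $n^{12}$ draws of this circuit reproduce all these probabilities within $n^{-5}/3$. Thresholding their average solves the gap problem in polynomial size, contrary to H(γ,ℓ). □

Every function on a discrete cube $\{0,1\}^k$ is a multilinear polynomial $f(z)=\sum_Ac_Az^A$, where $z^A=\prod_{i\in A}z_i$. Put $|f|_1=\sum_A|c_A|$, and note that $|fg|_1\le|f|_1|g|_1$. Let $\rho=1/100$.

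**Lemma 3.3.** *Fix γ. There is a constant $C_0$ such that, for each ℓ, the following holds on a cube of dimension at most $C_0\ell$. To each pair $(\Phi^-,\Phi^+)$ of formulas of length ℓ one can associate polynomials u and h with $|u|_1,|h|_1\le C_0$. To $\Phi^-$ with a satisfying assignment one can associate a random point $Z^-$, and to $\Phi^+$ with a satisfying assignment a random point $Z^+$. These objects satisfy:*

1. *u and h are nondecreasing, and $0\le h\le1/6$;*
2. *$u-h$ is nondecreasing if $\Phi^-$ or $\Phi^+$ is γ-unsatisfiable;*
3. *$u(Z^-)=h(Z^-)=0$, $u(Z^+)=\rho$ and $h(Z^+)=1/6$;*
4. *if both points are defined, they can be coupled so that $Z^-\le Z^+$.*

*Given advice depending only on ℓ, the polynomials can be computed and the points sampled in polynomial time.*

**Proof.** *Blocks and labels.* Choose d with $(1-\gamma)^d\le\rho/4$, and put $H=8\ell/\rho^2$. There are H tuples in $\{1,\dots,\ell\}^d$, called blocks, such that

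$$\text{each set of at most }(1-\gamma)\ell\text{ indices contains at most }\rho H/2\text{ blocks.}\tag{3}$$

Indeed, for independent uniform tuples, a given set violates (3) with probability at most $e^{-2H(\rho/4)^2}=e^{-\ell}$, and there are at most $2^\ell$ sets. The blocks form the advice.

In either formula, a block designates d clauses. As in the reduction of [13], we attach local choices to the blocks: a *label* selects one of the three literals in each of the d clauses. Identify the $3^d$ labels with the elements of the finite field $\mathbb F$ of that size.

Each block i receives $|\mathbb F|^2$ coordinates, which we read as a subset $z_i$ of the plane $\mathbb F^2$. A label λ is

- *(−)-active* in block i if $z_i\subset\{(\lambda,y)\}$ for some $y\in\mathbb F$;
- *(+)-active* in block i if $z_i$ contains two distinct points whose line has slope λ or is vertical.

As $z_i$ grows, the set of (−)-active labels shrinks and the set of (+)-active labels grows. Some label is (−)-active when $|z_i|\le1$, and some label is (+)-active when $|z_i|\ge2$. Let $s(z)$ be the fraction of blocks with $|z_i|\ge2$.

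*The polynomials.* For a variable v of $\Phi^\pm$, let $\mu_v^\pm$ be the fraction of blocks whose clauses contain v or $\bar v$. Let $A_v^\pm(z)$ be the fraction of blocks in which some (±)-active label selects the literal v, and define $A_{\bar v}^\pm(z)$ likewise. Put

$$w^\pm=\frac{3d}{2\rho}\sum_{v:\ \mu^\pm_v>0}\frac{A_v^\pm A_{\bar v}^\pm}{\mu_v^\pm},\qquad u=s\,w^+-(1-s)\,w^-+\rho s,\qquad h=\int_0^st(1-t)\,dt.$$

Each block has a bounded number of coordinates. Hence $|s|_1\le C$ and $|A_v^\pm|_1,|A_{\bar v}^\pm|_1\le C\mu_v^\pm$. Since $\sum_v\mu_v^\pm\le3d$, the norms $|u|_1$ and $|h|_1$ are bounded. The degrees are also bounded, so u and h can be computed in polynomial time.

The functions $w^\pm$ are nonnegative, $w^+$ and s are nondecreasing, and $w^-$ is nonincreasing. For $z\le z'$, with $s=s(z)$ and $s'=s(z')$, this gives

$$u(z')-u(z)\ge(s'-s)\big(w^+(z')+w^-(z)+\rho\big).\tag{4}$$

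Assertion 1 follows.

*An unsatisfiable formula.* Suppose that $\Phi^+$ is γ-unsatisfiable, and fix z. Set v to true if $A_v^+\ge A_{\bar v}^+$, and to false otherwise. The fraction of blocks in which some (+)-active label selects a false literal is at most

$$\sum_v\min(A_v^+,A_{\bar v}^+)\le\sum_v\sqrt{A_v^+A_{\bar v}^+}\le w^++\frac{\rho}{6d}\sum_v\mu_v^+\le w^++\frac\rho2,$$

by the arithmetic–geometric mean inequality. In every other block with $|z_i|\ge2$, all d clauses are satisfied. By (3), such blocks form a fraction at most ρ/2. Thus $s\le w^++\rho$ at every point of the cube.

In the same way, $1-s\le w^-+\rho$ everywhere if $\Phi^-$ is γ-unsatisfiable. In either case, the last factor in (4) is at least $t(1-t)$ for all $t\in[s,s']$. This proves assertion 2.

*The random points.* Given a satisfying assignment of $\Phi^\pm$, choose in each block a label $\lambda_i^\pm$ that selects only true literals. Independently over the blocks, let $Z_i^-$ consist of one uniform point with abscissa $\lambda_i^-$, and let $Z_i^+$ be a uniform line with slope $\lambda_i^+$.

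Only the chosen labels are active. So $s=w^-=0$ at $Z^-$, while $s=1$ and $w^+=0$ at $Z^+$. This gives assertion 3. Finally, the line of slope $\lambda_i^+$ through the point of $Z_i^-$ has a uniform intercept, so it has the law of $Z_i^+$. This is the coupling in assertion 4. □

We now construct the least favourable laws. They are indexed by an amplitude $a\in(0,1]$, a matrix $\theta\in\{0,1\}^{K\times K}$, and 3K formulas $\Phi_j^-,\Phi_j^+,\Xi_l$ of length ℓ, with $1\le j,l\le K$. The coordinates are divided into K *registers* and K *selectors*.

Register j carries the polynomials $u_j,h_j$ of the pair $(\Phi_j^-,\Phi_j^+)$.

Selector l has coordinates $\zeta=(e,v)\in\{0,1\}\times\{0,1\}^{3\ell}$ and a second vector ζ′ of the same length. Let $V_l(v)$ be the fraction of clauses of $\Xi_l$ violated by v, and put

$$b_l=e\,\big(1-V_l(v)/\gamma\big),\qquad r_l=\sum_i\omega_i(\zeta_i+\zeta_i'-1).$$

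Here $\omega_i$ is the sum of the absolute coefficients of the monomials of $b_l$ that contain $\zeta_i$. We have $b_l\le1$ always, and $b_l\le0$ if $\Xi_l$ is γ-unsatisfiable. The term $r_l$ is a version of the slice-function device [4]. It vanishes when $\zeta'=\mathbf 1-\zeta$, and $r_l-\lambda b_l$ is nondecreasing for every $\lambda\in[0,1]$.

Since $|V_l|_1\le8$ and $b_l$ has degree at most 4, there is an integer $C_1=C_1(\gamma)$ with $|u_j+r_l|_1\le C_1$ and $|b_lh_j|_1\le C_1$. The construction uses at most $C_2K\ell$ coordinates, where $C_2=C_2(\gamma)\ge1$. Assume $C_2K\ell\le p$, and define on $\{0,1\}^p$

$$f_\theta=\frac1{K^2}\sum_{j,l}\big(u_j+r_l-\theta_{jl}\,b_lh_j\big).$$

For a polynomial $f=\sum c_Az^A$ with $|f|_1\le C_1$, a *random monomial* of f is a pair (A,S) drawn as follows. It equals $(A,\operatorname{sign}c_A)$ with probability $|c_A|/C_1$. With the remaining probability, $A=\emptyset$ and S is a fair sign. Then $E[Sz^A]=f(z)/C_1$.

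One observation is generated in four steps.

1. Draw (j,l) uniformly and an independent fair bit χ. Draw a sign ε with mean a if $\chi=0$, and with mean $a\theta_{jl}$ if $\chi=1$. Put $W=(j,l,\chi,\varepsilon)$.
2. Draw a random monomial $(A_1,S)$ of $u_j+r_l$ if $\chi=0$, and of $-b_lh_j$ if $\chi=1$.
3. Independently, draw $A_2,A_3,\dots$ from the unconditional law of $A_1$, and draw J with $P(J=k)=2^{-k-1}$ for $k\ge0$.
4. Let $X-\mathbf 1$ be the indicator vector of $A_1\cup\dots\cup A_J$. Let $B=(1+\varepsilon S)/2$ if $J\ge1$, and let B be a fair bit if $J=0$. Put $Y=(B+U)/2$, with U independent and uniform on [0,1].

Two features of this scheme will be used. The law of W does not involve the formulas, and θ affects the observation only through W.

Let $F_\pi$ be the distribution function of $(B+U)/2$ when $P(B=1)=\pi$.

**Lemma 3.4.** *For $x\in D$ and $z=\lfloor x\rfloor-\mathbf 1$, this law has $F(\cdot|x)=F_{\pi(x)}$, where*

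$$\pi(x)=\frac12+\frac{a\,f_\theta(z)}{8C_1}.\tag{5}$$

*It belongs to $\mathcal P_1$ provided that, for each j, at least one of the following holds:*

- *(a) $\Phi_j^-$ or $\Phi_j^+$ is γ-unsatisfiable;*
- *(b) $\Xi_l$ is γ-unsatisfiable for every l with $\theta_{jl}=1$.*

**Proof.** Let $G=E z^{A_1}$. Then $F_X(x)=\sum_{k\ge0}2^{-k-1}G^k=1/(2-G)\ge1/2$, which gives (A1). Also

$$E\big[(2B-1)1\{X\le x\}\big]=\sum_{k\ge1}2^{-k-1}G^{k-1}E[\varepsilon Sz^{A_1}]=\frac1{2(2-G)}\cdot\frac{af_\theta(z)}{2C_1}.$$

This proves (5). Since $|f_\theta(z)|\le2C_1$, we have $|\pi(x)-1/2|\le a/4$, which gives (A3).

As $F_\pi$ is nonincreasing in π, (A2) holds when $f_\theta$ is nondecreasing. As a function of selector l, $Kf_\theta$ equals $r_l-\lambda b_l$ plus a constant, where $\lambda=K^{-1}\sum_j\theta_{jl}h_j\in[0,1]$. This is nondecreasing.

As a function of register j, $Kf_\theta$ equals $u_j-\beta h_j$ plus a constant, where $\beta=K^{-1}\sum_l\theta_{jl}b_l\le1$. Under (a), this is $(u_j-h_j)+(1-\beta)h_j$, which is nondecreasing by Lemma 3.3. Under (b), $\beta\le0$, and it is again nondecreasing. □

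The next lemma contains the main argument.

**Lemma 3.5.** *Assume H(γ,ℓ). Let $\widehat g$ be feasible and L-monotone on $\mathcal P_1$. There are constants $a_0\in(0,1]$ and $c_0>0$, depending only on γ and on the order, such that the following holds for infinitely many n. For all integers $1\le K\le p/(C_2\ell)$, all $a\in(0,a_0]$ and all $t\ge1$,*

$$2R_0(\widehat g,\mathcal P_1)\ge c_0a-K\min(\delta_1,\delta_2)-O(n^{-3}),$$

*where*

$$\delta_1=\exp\Big\{\frac12\Big(\frac{na^2}K-L\Big)\Big\},\qquad\delta_2=e^{-L}+2K\exp\Big\{-t+\frac{nt^2a^2e^{ta}}{K^2}\Big\}.$$

**Proof.** *Step 1: the reference experiment.* Fix one satisfying assignment for each satisfiable formula. For $0\le k\le K$ and $e\in\{0,1\}^K$, define a random point $x(k,e)=\mathbf 1+z$ as follows.

- Register j holds $Z_j^+$ if $j\le k$, and $Z_j^-$ if $j>k$.
- If $e_l=1$, selector l holds $\zeta=(1,v)$, where v is the satisfying assignment of $\Xi_l$. If $e_l=0$, it holds $\zeta=0$. In both cases $\zeta'=\mathbf 1-\zeta$.
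- Unused coordinates of z are zero.

We say that this point *uses* the formulas whose assignments it requires. At this point $r_l=0$ and $b_l=e_l$. By Lemma 3.3,

$$f_\theta(z)=0\quad\text{if }k=0,\qquad f_\theta(z)=\rho-\frac1{6K^2}\sum_{j,l}\theta_{jl}e_l\quad\text{if }k=K.\tag{6}$$

In the *reference experiment*, the 3K formulas are drawn from $\nu_1$, the entries of θ are fair bits, and the entries of e are Bernoulli(1/4), all independently. The sample is then generated as above, with latent variables $\mathbf W=(W_1,\dots,W_n)$. Put

$$M_k=E\,\widehat g(x(k,e)).$$

*Step 2: switching unused formulas.* Consider a formula that the evaluation point does not use. Condition on θ, $\mathbf W$, e and all the other formulas, and build these values and the required assignments into a circuit. Given the remaining formula, the circuit generates the sample and the evaluation point, runs the estimator, and accepts with probability equal to the result.

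This randomized circuit has size at most $n^\kappa$, where κ depends only on the estimator and on γ. Truncating J and the binary expansions causes an exponentially small error, and the algorithm itself has error at most $n^{-5}$.

Take n, $\nu_0$ and $\nu_1$ from Lemma 3.2 with this κ. The lemma extends to randomized circuits by averaging. Drawing the formula from $\nu_0$ instead of $\nu_1$ therefore changes the conditional expectation of the estimate by $O(n^{-5})$. We call this *switching* the formula. Switching any set of unused formulas, one at a time, changes the expectation by $O(n^{-4})$. The set may depend on $(\theta,\mathbf W,e)$, and the joint law of these three variables plays no role.

*Step 3: the endpoints.* The function $\pi\mapsto\Lambda(F_\pi)$ is differentiable at 1/2, with positive derivative. The derivative is $2m\int_0^1y^{m-1}\min(y,1-y)\,dy$ for $\varphi_m$, and $2\min(\alpha,1-\alpha)$ for $q_\alpha$. The second expression in (6) has mean $\rho-1/48<-1/100$. Since $|\pi-1/2|\le a/4$, it follows from (5) that, for suitable $a_0,c_0$ and all $a\le a_0$,

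$$\psi(x(0,e))=\Lambda(F_{1/2}),\qquad E\,\psi(x(K,e))\le\Lambda(F_{1/2})-c_0a.$$

These values do not depend on the formulas.

For $k=0$, switch all the $\Phi_j^+$. For $k=K$, switch all the $\Phi_j^-$. In both cases the law of the observations belongs to $\mathcal P_1$ by Lemma 3.4(a). Given θ and the formulas, the evaluation point is independent of the sample. Hence

$$M_0-M_K\ge c_0a-2R_0(\widehat g,\mathcal P_1)-O(n^{-4}).\tag{7}$$

It remains to prove, for $1\le k\le K$, that

$$M_{k-1}-M_k\le\min(\delta_1,\delta_2)+O(n^{-4}).\tag{8}$$

Summing (8) over k and using (7) then proves the lemma.

*Step 4: the bound $\delta_1$.* Neither $x(k-1,e)$ nor $x(k,e)$ uses the formulas

$$\Phi_j^-\ \ (j<k),\qquad\Phi_j^+\ \ (j>k).\tag{9}$$

Switch them. By assertion 4 of Lemma 3.3, applied to register k, we can couple the points so that $x(k-1,e)\le x(k,e)$. Since $0\le\widehat g\le1$, the difference of the two expected estimates is at most the probability that $\widehat g$ is not monotone.

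Fix θ and the formulas. Let θ′ be θ with row k replaced by zeros. By Lemma 3.4, the law with θ′ belongs to $\mathcal P_1$, so under that law monotonicity fails with probability at most $e^{-L}$.

The likelihood ratio of one W, under θ against θ′, is $1+a\theta_{kl}\varepsilon$ on $\{j=k,\chi=1\}$ and 1 elsewhere. Its second moment under θ′ is at most $1+a^2/K$. By the Cauchy–Schwarz inequality, the failure probability under θ is at most $\{e^{-L}(1+a^2/K)^n\}^{1/2}\le\delta_1$.

*Step 5: the bound $\delta_2$.* Return to the reference experiment. We replace e by a vector that avoids the ones in row k of θ, yet is almost independent of $\mathbf W$.

Let $T_l=\prod(1+a\varepsilon_i)$, where the product is over the observations whose $W_i$ begins with (k,l,1). Given $\mathbf W$, the entries of θ are independent, and

$$P(\theta_{kl}=0\mid\mathbf W)=\frac1{1+T_l}.$$

Given $(\theta,\mathbf W)$, draw independent bits $e_l^*$ with

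$$P(e_l^*=1\mid\theta,\mathbf W)=(1-\theta_{kl})\min\Big\{1,\frac{1+T_l}4\Big\}.$$

Then $e_l^*\theta_{kl}=0$ for all l. On the event $\Omega=\{\max_lT_l\le3\}$, the $e_l^*$ are independent Bernoulli(1/4) variables given $\mathbf W$. So the laws of $(\mathbf W,e^*)$ and $(\mathbf W,e)$ are within total variation distance $P(\Omega^c)$.

In the reference experiment the formulas are independent of these variables, and θ affects the sample only through $\mathbf W$. Replacing e by $e^*$ therefore changes each of $M_{k-1}$ and $M_k$ by at most $P(\Omega^c)$.

Now switch the formulas (9), and also every $\Xi_l$ with $\theta_{kl}=1$. The latter are unused, because $e_l^*=0$ for these l. In the resulting experiment, the formulas are independent of $\mathbf W$ given θ. Hence, given θ and the formulas, the observations are independent and have the law of Lemma 3.4. Condition (a) holds for $j\ne k$ and condition (b) holds for $j=k$, so this law belongs to $\mathcal P_1$.

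With probability at least $1-e^{-L}$, the estimator is therefore monotone on all of D. In particular it orders the coupled pair $x(k-1,e^*)\le x(k,e^*)$ correctly, although this pair is not independent of the sample. Thus

$$M_{k-1}-M_k\le e^{-L}+2P(\Omega^c)+O(n^{-4}).$$

Finally, $T_l>3$ implies $a\sum\varepsilon_i>1$, the sum being over the same observations as the product. For $t\ge1$,

$$E\big[e^{ta\sum\varepsilon_i}\mid\theta\big]=\Big(1+\frac{\cosh(ta)-1+a\theta_{kl}\sinh(ta)}{2K^2}\Big)^n\le\exp\Big(\frac{nt^2a^2e^{ta}}{K^2}\Big).$$

Markov's inequality and a union bound over l give $e^{-L}+2P(\Omega^c)\le\delta_2$. This proves (8). □

**Proof of Theorem 2.1.** Take $\ell=\lceil n^{\eta/4}\rceil$ and $K=\lfloor p/(C_2\ell)\rfloor$. Then H(γ,ℓ) holds. For large n, we have $K\ge cpn^{-\eta/4}$ and $K\le n^{1-\eta/4}$. We apply Lemma 3.5 in two cases.

Suppose first that $L\le p$. Take

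$$a=\min(a_0,\eta/24)\,\min\{1,Kn^{-1/2-\eta/4}\},\qquad t=6\log n.$$

Then $e^{ta}\le n^{\eta/4}$ and $na^2/K^2\le n^{-\eta/2}$. Hence $\delta_2\le n^{-1}+4Kn^{-6}$ for large n, and $K\delta_2+n^{-3}=O(K/n)=o(a)$. It follows that

$$R_0\ge c_0a/4\ge c\min\{1,\,p\,n^{-(1+\eta)/2}\}.$$

Suppose next that $L>p$. Take $a=a_0\min\{1,\sqrt{KL/(2n)}\}$. Then $\delta_1\le e^{-L/4}\le\exp(-n^\eta/4)$ and $a\ge cn^{-1/2}$. So $K\delta_1+n^{-3}=o(a)$, and

$$R_0\ge c_0a/4\ge c\min\Big\{1,\sqrt{pL/n^{1+\eta}}\Big\}.$$

Since $p+L\le2\max(p,L)$, the theorem follows. □

**Proof of Theorem 2.4, part 3.** Take $\ell=\lfloor p/C_2\rfloor$, with the γ supplied by Gap-ETH. Then $\ell/\log n\to\infty$, so H(γ,ℓ) holds. Apply Lemma 3.5 with $K=1$ and $a=a_0$. Here $L=\infty$, so $\delta_1=0$. □

**Remark 3.6.** In the last step of the sampling scheme, one may instead take for X the componentwise maximum of $U_0$ and $1_{A_1}+U_1,\dots,1_{A_J}+U_J$, where the $U_k$ are independent and uniform on $[0,1]^p$. Then (5) holds with $z=x-\mathbf 1\in[0,1]^p$. A multilinear polynomial that is nondecreasing on the vertices of the cube is nondecreasing on the whole cube, so the proofs are unchanged. Both lower bounds thus remain true when $\mathcal P_1$ is replaced by the laws in $\mathcal P$ that have a density, input marginal densities at most 2, and continuous partial frontiers.

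## 4. Algorithms for practical computation

The estimator of Theorem 2.2 adds an increasing tilt just large enough to outweigh the sampling fluctuations. Adding a linear term to make an approximation monotone goes back at least to Tardos [23]. We also tilt by $\widehat F_X$, which adapts the correction to the local variance.

**Proof of Theorem 2.2.** Put $\lambda=L+2p\log(N+1)$. If $n<8\lambda$, a constant estimator satisfies the bound. Otherwise, take a rational τ between $6\sqrt{\lambda pN/n}$ and twice that value.

For x in the grid $\Gamma=\{1,1+1/N,\dots,2\}^p$, define

$$G_x(y)=\Big[\widehat F(y|x)-\tau\Big(\widehat F_X(x)+\frac1p\sum_{i=1}^p(x_i-1)\Big)\Big]_+,\qquad\widehat g(x)=\Lambda(G_x).$$

Extend $\widehat g$ to D by rounding x down to Γ. This estimator is feasible. Under $\mathcal P_N$, rounding does not change ψ. Since $G_x$ is within 2τ of $\widehat F(\cdot|x)$, Lemma 3.1 and its proof bound the risk by $C(\sqrt{p/n}+\tau)$, as required.

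To prove monotonicity, let $P\in\mathcal P$ and let $x\le x'$ be neighbours in Γ. Let $n_0$ and $n_1$ count the observations in $\{X\le x\}$ and in $\{X\le x'\}\setminus\{X\le x\}$. Let $F_0,F_1$ be the conditional distribution functions of Y on these sets, and $\widehat F_0,\widehat F_1$ their empirical versions. If the second set has positive probability, then $F(\cdot|x')$ is a mixture of $F_0$ and $F_1$, and (A2) gives $F_1\le F_0$.

Condition on which observations fall in each set. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], when $n_k\ge1$ we have $\sup|\widehat F_k-F_k|\le\sqrt{\lambda/n_k}$ except with probability $2e^{-2\lambda}$. Also $\widehat F_X(\mathbf 1)\ge1/4$ except with probability $e^{-n/8}$. These bounds hold for all neighbouring pairs at once, except with probability

$$4p(N+1)^pe^{-2\lambda}+e^{-n/8}\le e^{-L}.$$

When they hold, $n_0\ge n/4$, and

$$\widehat F(y|x')-\widehat F(y|x)=\frac{n_1}{n_0+n_1}\big(\widehat F_1(y)-\widehat F_0(y)\big)\le12\sqrt{\frac\lambda n}\sqrt{\frac{n_1}n}\le\tau\Big(\frac{n_1}n+\frac1{pN}\Big).$$

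The difference is zero if $n_1=0$. The right side is exactly the increase of the tilt from x to x′. Hence $G_{x'}\le G_x$ and $\widehat g(x')\ge\widehat g(x)$. □

This estimator also applies to continuous inputs whose marginal densities are bounded by a constant. Rounding then changes $F(y|x)$ by at most $Cp/N$. With $L=\log n$ and $N\asymp(n/\log n)^{1/3}$, the uniform risk is $O(p(\log n/n)^{1/3})$.

For part 1 of Theorem 2.4, we replace # by a contraction that reads few values. The use of search trees for local monotone correction is taken from the literature on reconstruction; see Saks and Seshadhri [22], and [14] for correction one coordinate at a time.

**Proof of Theorem 2.4, part 1.** Arrange a finite ordered set as a balanced binary search tree. For a function r on this set, define Tr from the root downwards by

$$Tr(x)=\operatorname{median}\{Tr(x^-),\,r(x),\,Tr(x^+)\}.$$

Here $x^-$ and $x^+$ are the nearest smaller and larger ancestors of x. A missing ancestor contributes −∞ or +∞, respectively.

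By induction on the depth, Tr is nondecreasing and T fixes nondecreasing functions. Also, $r\le r'$ implies $Tr\le Tr'$, and $T(r+c)=Tr+c$ for constants c. The last two properties make T a contraction for the supremum norm.

Form the product grid whose i-th factor consists of 1 and the observed values of the i-th input in (1,2]. Apply T to $\widehat\psi_n$ in each coordinate in turn. Because T preserves order between functions, each application retains monotonicity in the earlier coordinates. Let $\widehat g(x)$ be the resulting value at the largest grid point $x^\circ\le x$. Then $\widehat g$ is monotone for every sample.

The contraction property gives $|\widehat g(x)-\psi(x^\circ)|\le\|\widehat\psi_n-\psi\|$. Since $\widehat\psi_n(x^\circ)=\widehat\psi_n(x)$, we obtain $\|\widehat g-\psi\|\le3\|\widehat\psi_n-\psi\|$, and (2) applies. One value of $\widehat g$ requires at most $(\log_2n+2)^p$ values of $\widehat\psi_n$. This is polynomial in n when $p=O(\log n/\log\log n)$. □

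**Proof of Theorem 2.4, part 2.** Use only the first $n'=\lceil pn^{1/p}\rceil$ observations, noting that $n'\le n$ for large n. Let $\widehat g=\widehat\psi_{n'}^{\,u}$. The upper envelope is also a contraction that fixes ψ, so the risk is at most $C\sqrt{p/n'}\le Cn^{-1/(2p)}$.

For $x'\in D$, consider the componentwise maximum of $\mathbf 1$ and the observed inputs below x′. This point lies in D, lies below x′, and dominates the same observations. It is determined by at most p of them. The supremum in (1) can therefore be computed from at most

$$\sum_{k\le p}\binom{n'}k\le(en'/p)^p\le(2e)^pn\le n^3$$

points. □

## 5. Conclusions

Isotonization preserves the accuracy of order-m and order-α estimators, and a version of it runs in polynomial time for up to order log n/log log n inputs. With many more inputs, and under the complexity assumptions stated above, no polynomial-time procedure can replace it. Guaranteed monotonicity rules out uniform consistency beyond order log n inputs. For inputs with a bounded number of values, monotonicity with probability 1 − 1/n costs a factor of about $\sqrt p$ relative to (2), and a simple tilt is essentially optimal.

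The lower bounds are asymptotic and concern the worst law and the worst input level in D. They do not prevent monotone fitting at the observed firms alone. Nor do they apply to the full frontier, or to unconditional partial frontiers that are monotone by construction [9]. For continuous inputs with bounded marginal densities and $L=\log n$, our bounds place the polynomial-time rate between roughly $p\,n^{-1/2}$ and $p\,n^{-1/3}$, and the exact rate remains open.
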